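\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}

\begin{document}

\title{Surging in a non-isothermal extrusion process: a sharp filling threshold and stabilization by pressure feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear bi-zone model of a screw extruder in which the melt is heated and its viscosity is an unknown nonincreasing function of the temperature. Assume that the fully filled zone heats at least as fast as the partially filled one. At constant inputs, if the filling ratio is at most $1/2$, then every solution that does not flood the barrel converges exponentially to the equilibrium. This threshold is sharp: for each larger filling ratio, there are heat sources and a viscosity law of arbitrarily small variation for which the die pressure oscillates periodically. When the heating is confined to the fully filled zone and is independent of the screw speed, proportional feedback of the die pressure restores convergence at every filling ratio. Its gain can be chosen from upper and lower bounds on the viscosity, independently of the heating law and of the set point. Both stability results hold for large data and are robust to time-varying disturbances. An explicit condition on the barrel length excludes flooding.
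\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{screw} extruder makes a uniform product only if the pressure and the flow at its die are steady. These quantities may oscillate even though all settings are constant, a defect known as \emph{surging}. Meanwhile the melt heats up along the barrel and becomes less viscous, according to a law that changes with the feed and is seldom known. Two questions follow. At which operating points is steady flow guaranteed, whatever this law may be? At the other points, can steady flow be enforced with a pressure sensor alone?

We address them in the bi-zone model \cite{KZ,SDW}, where a moving interface separates a \emph{Partially Filled Zone (PFZ)} from a \emph{Fully Filled Zone (FFZ)}. Our starting point is the paper of Diagne, Shang and Wang \cite{DSW}. For constant viscosity, they proved that linear feedback of the die pressure gives local exponential stability in $H^2$, and they named unknown parameters and viscosity variations in the FFZ as the next objective. Well-posedness and controllability at constant viscosity are treated in \cite{SDW,DSW2}, and delay-compensated feedback for the mass balance in \cite{DBK}. In these works no temperature equation acts back on the flow. The closest work with a temperature-dependent viscosity that we know is \cite{DSM}, which studies the linearized system and a PI controller. Backstepping has been applied to a Stefan-type model of the melting front \cite{Koga} and to a linear two-zone system with input delays \cite{ZQ}.

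Oscillations of polymer flows are often explained by compressibility together with the pressure--flow relation of the die, see \cite{Berg,Vergnes}. Thermoviscous oscillations are known for a cooled conduit fed by an elastic chamber \cite{WH}. The mechanism found here is different, since the melt is incompressible, Newtonian and heated. It rests on the delayed effect of the interface position on the die temperature. Our tools come from delay equations: Razumikhin's method \cite{HVL} in the input-to-state form of \cite{Teel}, the characteristic equation of Hayes \cite{Hayes}, and the implicit function approach to Hopf bifurcation \cite{CR,Sieber}. We prove the versions that we need.

The main contribution is an answer to both questions for the nonlinear system and for large data, under the hypotheses (H1)--(H3) below.
\begin{enumerate}
\item At constant inputs, a screw that is at most half filled cannot surge. Solutions that do not flood converge exponentially, for every nonincreasing viscosity law (Theorem \ref{thm1}). If the PFZ heats at least $\beta$ times as fast as the FFZ, $0\le\beta\le1$, the bound $1/2$ improves to $1/(2-\beta)$.
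\item For every $\beta<1$ this bound is sharp (Theorem \ref{thm2}). In particular, an arbitrarily small variation of the viscosity can destroy the global stability of the isothermal model.
\item If heating occurs only in the FFZ and does not depend on the screw speed, a feedback of the form used in \cite{DSW} suppresses surging at every filling ratio (Theorem \ref{thm3}). One gain serves all such viscosity laws between two given bounds, however steep, and all set points.
\end{enumerate}
To our knowledge, these are the first nonlinear stability results for this model with a temperature-dependent viscosity. There are three obstacles. The transport speed depends on an integral and on a boundary trace of the temperature. The residence time is an implicit, state-dependent delay. Finally, the slope of the viscosity law, which causes the instability, must not enter the stability conditions.

Section \ref{sec2} presents the model. Section \ref{sec3} states and proves the three theorems. Section \ref{sec4} gives two spectral examples, and Section \ref{sec5} lists the questions left open.

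\section{Description of the model}\label{sec2}

We use the balances of \cite{SDW}. The viscosity $\eta$ is evaluated at the local temperature in the pressure-gradient equation, and at the outlet temperature in the die law. The PFZ is $[0,l(t)]$ and the FFZ is $[l(t),L]$. The screw speed $N$, the die flow rate $F_d$ and the die overpressure $\Delta P$ are rescaled as
\[
w=\zeta N,\qquad Q=\frac{F_d}{\rho_oS_{eff}},\qquad P=\frac{B\,\Delta P}{S_{eff}},\qquad\text{and we put}\quad c=\frac{B\rho_o}{K_d}.
\]
The parameters are listed in the Appendix. Material moves at speed $w$ in the PFZ and $Q$ in the FFZ. Its temperature $T$ rises at the respective rates $g_p(T)$ and $g_f(T)$. It enters at a constant temperature $T_{in}$ and at the feed rate $F_{in}=\rho_oV_{eff}fN$, where the \emph{filling ratio} $f\in(0,1)$ is constant. We write $r=f/(1-f)$ and consider two modes of operation.
\begin{itemize}
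\item[(O)] \emph{Open loop:} $w>0$ is constant.
\item[(C)] \emph{Closed loop:} $g_p=0$, $g_f$ does not depend on $w$, and
\begin{equation}\label{feed}
w=w_*-k(P-P_*),\qquad w_*,P_*>0,\quad 0<k\le\infty,
\end{equation}
where $k=\infty$ means that $P\equiv P_*$.
\end{itemize}
For finite $k$, \eqref{feed} is the feedback of \cite{DSW} with gains $k_1=-kB/V_{eff}$ and $k_2=\rho_oV_{eff}fk_1$.

In both modes, newly fed material in the PFZ has filling ratio $f$ and temperature $T_p(x)$, where $wT_p'=g_p(T_p)$ and $T_p(0)=T_{in}$. We start the clock when the older material has left the PFZ, which takes one transit. The system is then
\begin{equation}\label{sys}
\begin{cases}
\dot l=\dfrac{Q-fw}{1-f},\\[1mm]
\partial_tT+Q\,\partial_xT=g_f(T)\quad\text{for } l(t)<x<L,\qquad T(t,l(t))=T_p(l(t)),\\[1mm]
P=e^{d_1(t)}(w-Q)\,I=e^{d_2(t)}c\,\eta_d\,Q,
\end{cases}
\end{equation}
where
\[
I(t)=\int_{l(t)}^L\eta(T(t,x))\,dx,\qquad \eta_d(t)=\eta(T(t,L)).
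\]
The measurable functions $d_1,d_2$ represent unknown disturbances of the viscosity in the FFZ and in the die. We assume $\bar d:=\max_i\sup_t|d_i(t)|\le1$. The standing hypotheses are as follows, with $\mathcal T=[T_{in},T_{max})$ and $T_{max}\le\infty$.
\begin{itemize}
\item[(H1)] $\eta\in C^1(\mathcal T)$ is nonincreasing, $\eta'$ is bounded, and $0<\eta_-\le\eta\le\eta_+$. We put $R=\eta_+/\eta_-$.
\item[(H2)] $g_p,g_f$ are bounded and Lipschitz on $\mathcal T$, with $g_f>0$, $g_p\le g_f$ and $g_p(T_{in})\ge0$. If $T_{max}<\infty$, then $g_f(T)\to0$ as $T\to T_{max}$.
\item[(H3)] $cr<L$.
\end{itemize}
Hypothesis (H3) is the condition for the isothermal equilibrium to lie inside the barrel. The sources of \cite{SDW} are
\[
g_f=\gamma_fN^2\eta(T)+\gamma_b(T_b-T),\qquad g_p=\gamma_pN^2\eta(T)/f+\gamma_b(T_b-T),
\]
with positive coefficients. In mode (O) they satisfy (H2) if the barrel temperature $T_b\ge T_{in}$ is constant and $\gamma_p\le f\gamma_f$.

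\emph{Flow variables.} Let $s=L-l$ be the filled length, and put
\[
S=\frac I{\eta_d}\in[s/R,\,Rs],\qquad z=\log\frac S{cr}+d_1-d_2,\qquad \Gamma(z)=\frac{r(e^z-1)}{1+re^z}.
\]
Note that $\Gamma(0)=0$, $\Gamma'>0$ and $\Gamma'(0)=f$. Solving the last line of \eqref{sys} gives
\begin{equation}\label{sdot}
\frac Qw=\frac{re^z}{1+re^z},\qquad p:=\frac Pw=e^{d_2}c\,\eta_d\frac{re^z}{1+re^z},\qquad \dot s=-w\,\Gamma(z).
\end{equation}
Thus \eqref{feed} defines the positive speed $w=(w_*+kP_*)/(1+kp)$, or $w=P_*/p$ if $k=\infty$. The flux into the FFZ is
\begin{equation}\label{J}
J:=Q+\dot s=f(w+\dot s)=r(w-Q)>0.
\end{equation}

\emph{Thermal age.} Let $\Theta'=g_f(\Theta)$ and $\Theta(0)=T_{in}$. Then $\Theta$ maps $[0,\infty)$ increasingly onto $\mathcal T$, and $E=\eta\circ\Theta$ is $C^1$, Lipschitz and nonincreasing. By (H2), $T_p$ is nondecreasing and $T_p=\Theta\circ h$ on $[0,L]$, where
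\begin{equation}\label{beta}
h(0)=0,\qquad \beta\le wh'\le1,\qquad \beta:=\min_{0\le x\le L}\frac{g_p(T_p(x))}{g_f(T_p(x))}\in[0,1].
\end{equation}
In mode (C), $h=0$. Consider a particle of the FFZ that crossed the interface at time $t-a\ge0$. At time $t$ it has position $l(t)+y$ and temperature $\Theta(b)$, with
\begin{equation}\label{age}
y=\int_{t-a}^tJ(t')\,dt',\qquad b=a+h(l(t-a)).
\end{equation}
Since $\dot l=Q-J<w$, it follows from \eqref{beta} that \emph{$b$ increases with $a$, hence with $y$}. We denote by $A(t)$ and $b_d(t)$ the values of $a$ and $b$ at the die.

\section{Main results and their proofs}\label{sec3}

An initial state is \emph{admissible} if $l^0\in(0,L)$, $T^0:[l^0,L]\to\mathcal T$ is Lipschitz, and $T^0(l^0)=T_p(l^0)$. The next two propositions hold in both modes and are proved in the Appendix.

\begin{prop}\label{prop1}
Every admissible state generates a unique maximal, locally Lipschitz solution of \eqref{sys} on an interval $[0,t_{max})$. If $t_{max}<\infty$, then $l(t)\to0$ as $t\to t_{max}$ (flooding). No solution floods if $L>Rcr\,e^{2\bar d}$. If $T^0$ is nondecreasing, then $L>cr\,e^{2\bar d}$ is enough.
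\end{prop}

\begin{prop}\label{prop2}
For $d_1=d_2=0$ there is exactly one equilibrium.
\end{prop}

Equilibrium values carry the index $e$, and $T_e$ is extended by $T_p$ on $[0,l_e]$. Let
\[
X(t)=|l(t)-l_e|+\max_{l(t)\le x\le L}|T(t,x)-T_e(x)|.
\]
We call the equilibrium \emph{globally exponentially input-to-state stable (ISS)} if there are $C,\omega>0$ such that, for all admissible states and all disturbances with $\bar d\le1$,
\begin{equation}\label{iss}
X(t)+|P(t)-P_e|\le Ce^{-\omega t}X(0)+C\bar d,\qquad 0\le t<t_{max}.
\end{equation}

\begin{thm}\label{thm1}
Assume (H1)--(H3) and mode (O). If $f\le1/(2-\beta)$, in particular if $f\le1/2$, then the equilibrium is globally exponentially ISS.
\end{thm}

\begin{thm}\label{thm2}
Let $0\le\beta<1$, $1/(2-\beta)<f<1$ and $R_0>1$. Take $w=1$, $g_f=1$, $g_p=\beta$ and $d_1=d_2=0$. There exist $L$, $c$ and a smooth $\eta$ satisfying (H1)--(H3), with $R\le R_0$ and $L>Rcr$, such that \eqref{sys} has a periodic solution along which $l$, $Q$ and $P$ are all nonconstant.
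\end{thm}

\begin{thm}\label{thm3}
For every $f\in(0,1)$ and $R\ge1$ there is a number $\kappa_*(f,R)>0$ with the following property. Assume (H1)--(H3) and mode (C). If
\[
\frac{\kappa_*(f,R)}{c\,\eta_-}\le k\le\infty,
\]
then the equilibrium is globally exponentially ISS for all $w_*,P_*>0$. The rate can be chosen so that $\omega A_e$ depends only on $f$ and $R$.
\end{thm}

\begin{remark}
The values $w_*,P_*$ need not form an equilibrium of the unknown plant. For finite $k$ we have $P_e-P_*=(p_ew_*-P_*)/(1+kp_e)$ with $cf\eta_-\le p_e\le cf\eta_+$, so the pressure offset is $O(1/k)$. Theorem \ref{thm3} applies to the surging plants of Theorem \ref{thm2} with $\beta=0$.
\end{remark}

\begin{remark}\label{rem2}
Suppose that $g_p=0$ and $g_f=w^\alpha g(T)$, with $g$ as in (H2). In the time $\int w^\alpha dt$, system \eqref{sys} keeps its form, with source $g$ and with $w,Q,P$ divided by $w^\alpha$. For $\alpha\ne1$ and finite $k$, Theorem \ref{thm3} therefore gives \eqref{iss} under the law
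\[
w^{1-\alpha}=w_*-k(Pw^{-\alpha}-P_*).
\]
Indeed, $w$ is then bounded above and below, so the two times are comparable. The case $\alpha=2$ is adiabatic viscous heating. For $\alpha=1$, the law \eqref{feed} only reparametrizes time, and the periodic orbits of Theorem \ref{thm2} with $\beta=0$ survive every gain. Some restriction on the heat source is thus necessary in Theorem \ref{thm3}.
\end{remark}

Two lemmas serve both stability proofs. Put $b_e(y)=y/Q_e+h(l_e)$ for $y\ge0$. Since $\Theta$ and $T_p$ are Lipschitz, $X$ is equivalent to
\[
\tilde X(t)=|s(t)-s_e|+\max_{0\le y\le s(t)}\big|T(t,l(t)+y)-\Theta(b_e(y))\big|.
\]
All statements below concern times $t<t_{max}$, and no constant depends on the initial state or on the disturbances.

\begin{lem}\label{lem1}
(i) There are $t_0\ge\bar A>0$ such that
\begin{equation}\label{abs}
\frac{cr}{e^3R}\le s(t)\le e^3Rcr\quad\text{for }t\ge t_0-\bar A,\qquad A(t)\le\bar A\quad\text{for }t\ge t_0.
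\end{equation}
(ii) For each $t_1>0$ there is $C$ such that $X(t)\le C(X(0)+\bar d)$ on $[0,t_1]$. Moreover, $|P-P_e|\le C(X+\bar d)$ at all times.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem1}.}
(i) Below the interval in \eqref{abs} we have $z\le-1$, and above it $z\ge1$. Since $p\le e\,c\,\eta_+$, the speed $w$ has a positive lower bound. By \eqref{sdot}, $s$ enters the interval in bounded time and stays there. From then on $Q\ge Q_{min}>0$. The contents of the FFZ are therefore discharged within any time $\bar A\ge e^3Rcr/Q_{min}$.

(ii) While $\tilde X\le s_e/2$, the quantities $w,Q,J,P$ are Lipschitz functions of $(I,\eta_d,d_1,d_2)$. Hence
\[
|\dot s|+|J-Q_e|+|P-P_e|\le C(\tilde X+\bar d).
\]
Along a particle $\dot y=J$, so the derivative of $T-\Theta(b_e(y))$ is $g_f(T)-(J/Q_e)g_f(\Theta(b_e(y)))=O(\tilde X+\bar d)$. At the interface, $T-\Theta(b_e(0))=T_p(l)-T_p(l_e)$. It follows that
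\[
\tilde X(t)\le C\tilde X(0)+C\int_0^t(\tilde X+\bar d)\,dt'.
\]
Gronwall's inequality proves the first claim when $X(0)+\bar d$ is small. Otherwise it follows from $X(t)\le X(0)+C(1+t)$, which holds because $g_f$ is bounded. The pressure estimate extends to $\tilde X>s_e/2$ because $P$ is bounded in both modes. \qed

\begin{lem}\label{lem2}
Let $\xi:[t_0,t_{max})\to\R^n$ be locally Lipschitz, with $|\xi|\le M_0$ in the maximum norm. Let $\tau,\nu>0$, $0<\sigma<1$ and $M_*\ge0$. Suppose that for a.e.\ $t\ge t_0+\tau$, all $M\in(M_*,M_0]$, all $i$ and both signs,
\begin{equation}\label{raz}
\max_{[t-\tau,t]}|\xi|\le M\ \text{ and }\ \pm\xi_i(t)\ge(1-\sigma)M\quad\Longrightarrow\quad\pm\dot\xi_i(t)\le-\nu M.
\end{equation}
Then $|\xi(t)|\le M_*+Ce^{-\omega(t-t_0)}\sup_{[t_0,t_0+\tau]}|\xi|$, where $C,\omega>0$ depend only on $\tau,\nu,\sigma$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem2}.}
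Suppose that $|\xi|\le M$ on $[t_1-\tau,t_1]$, with $M\in(M_*,M_0]$. Then $|\xi|\le M$ for all $t\ge t_1$. Indeed, if $|\xi|$ reached a level $M'>M$ for a first time, the quantity $\pm\xi_i$ reaching it would be strictly decreasing just before, by \eqref{raz} with $M'$. Next, by \eqref{raz}, each $\pm\xi_i$ is at most $(1-\sigma)M$ from time $t_1+\sigma/\nu$ on. Thus the bound shrinks by the factor $1-\sigma$ in each period $\tau+\sigma/\nu$, as long as it exceeds $M_*$. Once it is at most $M_*$, it stays so by the invariance just proved. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
Choose the time unit so that $w=1$. The hypothesis on $f$ reads $1-\beta\le1/r$.

{\it Step 1. The temperature in terms of the history of the interface.}

Put $\xi=s-s_e$ and $H(\xi)=\xi+h(l_e-\xi)-h(l_e)$. By \eqref{beta}, $|H(\xi)|\le(1-\beta)|\xi|$. For $t\ge t_0$, \eqref{J} and \eqref{age} give
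\begin{equation}\label{ya}
y=f\big(a+\xi(t)-\xi(t-a)\big).
\end{equation}
Using $Q_e=f$, $1/f-1=1/r$ and $b_{d,e}=b_e(s_e)$, we obtain the exact identities
\begin{equation}\label{key}
b-b_e(y)=-\xi(t)+H(\xi(t-a)),\qquad b_d-b_{d,e}=\frac{\xi(t)}r+H(\xi(t-A)).
\end{equation}

{\it Step 2. Comparison with the equilibrium.}

Let $\Lambda$ be a Lipschitz constant of $\log E$. Fix $\sigma\in(0,1/2]$ with $\Lambda\sigma/f\le1/(8L)$. We compare
\begin{equation}\label{SS}
S=\int_0^{s}\frac{E(b)}{E(b_d)}\,dy\qquad\text{with}\qquad cr=\int_0^{s_e}\frac{E(b_e(y))}{E(b_{d,e})}\,dy.
\end{equation}
Both integrands are at least $1$, because the thermal age increases with $y$. Assume that $|\xi|\le M\le L$ on $[t-\bar A,t]$.

If $\xi(t)\ge(1-\sigma)M$, then \eqref{key} and $1-\beta\le1/r$ yield
\[
b\le b_e(y)+\sigma M,\qquad b_d\ge b_{d,e}-\sigma M/r.
\]
On $[0,s_e]$ the first integrand in \eqref{SS} is therefore at least $e^{-\Lambda\sigma M/f}$ times the second. Hence $S\ge e^{-\Lambda\sigma M/f}(cr+\xi)$. Since $\xi\ge M/2$ and $cr+\xi\le2L$,
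\[
\log\frac S{cr}\ge\frac{\xi}{cr+\xi}-\frac M{8L}\ge\frac M{8L}.
\]
If $\xi(t)\le-(1-\sigma)M$, then in the same way $b\ge b_e(y)-\sigma M$ and $b_d\le b_{d,e}+\sigma M/r$. Hence $S\le e^{\Lambda\sigma M/f}(cr-|\xi|)$ and
\[
\log\frac S{cr}\le\frac M{8L}-\frac{|\xi|}{cr}\le-\frac M{8L}.
\]

{\it Step 3. Conclusion.}

For $M>M_*:=32L\bar d$, the two cases give $\pm z\ge M/(16L)$. As $\dot\xi=-\Gamma(z)$, condition \eqref{raz} holds with $\tau=\bar A$, $M_0=L$ and some $\nu>0$. By \eqref{key}, $\tilde X(t)\le C\max_{[t-\bar A,t]}|\xi|$. Lemma \ref{lem2} and Lemma \ref{lem1}(ii) now give \eqref{iss}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
The construction is suggested by \eqref{key}. A steep viscosity law keeps $b_d$ almost constant, and then $\xi(t)\approx-r(1-\beta)\xi(t-A)$.

{\it Step 1. A family of plants.}

Take $\mathcal T=[0,\infty)$ and $L=2$, so that $E=\eta$ and $h(x)=\beta x$. Put $s_e=f$ and $h_e=\beta(2-f)$. For $\mu,\delta>0$ let
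\[
\eta(T)=\exp\Big(-\mu\delta\tanh\frac{T-h_e-1}\delta\Big),\qquad cr=f\int_0^1\eta(h_e+Y)\,dY,
\]
where the second formula defines $c$. By \eqref{SS}, $s_e$ is the equilibrium. We have $A_e=1$, $-E'(b_{d,e})/E(b_{d,e})=\mu$ and $cr\le Rf$, with $R=e^{2\mu\delta}$. For bounded $\mu$ and small $\delta$, both $R\le R_0$ and $Rcr<L$ hold.

Let $\xi$ be periodic and small in $C^1$, and put $s=f+\xi$. For $y=Ys$ with $0\le Y\le1$, equation \eqref{ya} determines $a\ge0$ uniquely. Define
\[
T(t,l+Ys)=b=a+h_e-\beta\xi(t-a),\qquad S=\frac{s\int_0^1E(b)\,dY}{E(b|_{Y=1})}.
\]
This is a solution of \eqref{sys} as soon as
\begin{equation}\label{dde}
\dot\xi+\Gamma\big(\log(S/cr)\big)=0.
\end{equation}
Indeed, define $Q,P$ by \eqref{sdot}. Then \eqref{J} holds, so the curves $t-a=\mathrm{const}$ move at speed $Q$, and $b$ grows at rate $1$ along them.

{\it Step 2. An equation for the periodic profile.}

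We seek $\xi(t)=\varepsilon v(\vartheta)$, where $\vartheta=\Omega t$ and $v$ is $2\pi$-periodic. Writing $a=Y+\varepsilon\tilde a$ and $b=h_e+Y+\varepsilon\tilde b$, we find
\begin{equation}\label{ta}
\tilde a=(Y/f-1)v(\vartheta)+v(\vartheta-\Omega Y-\varepsilon\Omega\tilde a),\qquad \tilde b=(1-\beta)\tilde a+\beta(Y/f-1)v(\vartheta).
\end{equation}
All function spaces below consist of functions that are $2\pi$-periodic in $\vartheta$. The map $(v,\theta)\mapsto v(\vartheta+\theta(\vartheta,Y))$ is of class $C^1$ from $C^1\times C^0$ to $C^0$. By the implicit function theorem, $\tilde a,\tilde b\in C^0$ are $C^1$ functions of $(\varepsilon,v,\Omega)\in\R\times C^1\times\R$ near any point with $\varepsilon=0$.

The second term of \eqref{dde} is a smooth function of $(\varepsilon v,\varepsilon\tilde b,\mu)\in C^0\times C^0\times\R$ that vanishes at $(0,0,\mu)$. By Taylor's formula with integral remainder,
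\[
\mathcal G(\varepsilon,v,\Omega,\mu)=\Omega v'+\varepsilon^{-1}\Gamma\big(\log(S/cr)\big)
\]
extends across $\varepsilon=0$ as a $C^1$ map into $C^0$. At $\varepsilon=0$ it is the linear operator
\[
v\mapsto\Omega v'+v+f\int_0^1\rho'(Y)\,\tilde b\,dY+f\mu\,\tilde b|_{Y=1},\qquad \rho(Y)=\frac{E(h_e+Y)}{\int_0^1E(h_e+Y')\,dY'}.
\]
Insert \eqref{ta} and use $\int_0^1Y\rho'\,dY=\rho(1)-1$. This operator multiplies $e^{ij\vartheta}$ by $\chi(ij\Omega,\mu)$, where $\bar f=f(1-\beta)$ and
\begin{equation}\label{chi}
\chi(\lambda,\mu)=\lambda+\rho(1)-f\int_0^1\rho'(Y)\big(1-(1-\beta)e^{-\lambda Y}\big)dY+\mu\big(1-f+\bar fe^{-\lambda}\big).
\end{equation}

{\it Step 3. A pair of imaginary roots.}

As $\delta\to0$, the norms of $\rho-1$ and $\partial_\mu\rho$ in $W^{1,1}(0,1)$ are $O(\delta)$, locally uniformly in $\mu$. Hence $\chi$ converges to
\[
\chi_0(\lambda,\mu)=\lambda+1+\mu(1-f+\bar fe^{-\lambda}),
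\]
locally in $C^1$ and uniformly for $\lambda\in i\R$. Our hypothesis is $\bar f>1-f$. Therefore
\[
\frac{\sin\Omega}\Omega+\cos\Omega+\frac{1-f}{\bar f}
\]
is positive at $\pi/2$ and negative at $\pi$, and it has a zero $\Omega_0$ in between. With $\mu_0=\Omega_0/(\bar f\sin\Omega_0)$ we get $\chi_0(i\Omega_0,\mu_0)=0$. At this point the map $(\Omega,\mu)\mapsto\chi_0(i\Omega,\mu)\in\mathbb C=\R^2$ has Jacobian determinant
\[
\big(\Omega_0^2+2+\mu_0(1-f)\big)/\mu_0>0.
\]
Also, $\chi_0(ij\Omega_0,\mu_0)=0$ requires $|1+\mu_0(1-f)+ij\Omega_0|=\mu_0\bar f$, which holds only for $j=\pm1$. Finally, $\chi(\lambda,\mu)-\lambda$ is bounded on $i\R$, uniformly for small $\delta$ and for $\mu$ near $\mu_0$.

We may thus fix a small $\delta$ and a point $(\Omega_1,\mu_1)$ near $(\Omega_0,\mu_0)$ such that $\chi(i\Omega_1,\mu_1)=0$, the Jacobian is nonzero there, and $\chi(ij\Omega_1,\mu_1)\ne0$ for all integers $j\ne\pm1$.

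{\it Step 4. Bifurcation.}

Let $V^m\subset C^m$ be the subspace of functions without first harmonics. Write $v=\cos+v_1$ with $v_1\in V^1$. We have $\mathcal G(0,\cos,\Omega_1,\mu_1)=0$. At this point $\partial_{v_1}\mathcal G:V^1\to V^0$ is a compact perturbation of $\Omega_1\,d/d\vartheta$, so it is Fredholm of index zero. It is injective by Step 3, hence invertible. The derivative in $(\Omega,\mu)$ maps $\R^2$ isomorphically onto the first harmonics, since the Jacobian is nonzero.

The implicit function theorem gives a zero $(v_1,\Omega,\mu)(\varepsilon)$ of $\mathcal G$ for every small $\varepsilon$. For $\varepsilon\ne0$ this is a nonconstant periodic solution of \eqref{dde} for the plant with $\mu=\mu(\varepsilon)$. Then $l$ and $Q=f-(1-f)\dot\xi$ are nonconstant. Since $P=JI/r$ with $J=f(1+\dot\xi)$,
\[
\log(P/P_e)=\varepsilon\operatorname{Re}\big[(i\Omega_1+1/f+O(\delta))e^{i\vartheta}\big]+o(\varepsilon).
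\]
So $P$ is nonconstant as well, if $\delta$ and then $\varepsilon$ are small enough. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
Identity \eqref{ya} fails when $w$ varies. We apply Lemma \ref{lem2} to the resistance $I$ and the die age $A$ instead of the interface.

{\it Step 1. Normalization and the effect of the feedback.}

Choose the units of time, length and viscosity so that $A_e=Q_e=E(A_e)=1$. This leaves $f$, $R$ and $\kappa:=kp_e\ge fkc\eta_-$ unchanged. With $G(a)=\int_0^aE$, we have
\[
1/R\le E\le R,\qquad I_e=cr=G(1)\in[1,R],\qquad w_e=1/f,\qquad P_e=c.
\]
\emph{In Steps 1--3 all constants depend only on $f$ and $R$.} The ratio $w/w_e=(1+kp_e)/(1+kp)$ lies between $1$ and $p_e/p$, for every gain. By \eqref{sdot}, \eqref{J} and \eqref{abs}, the quantities $w,Q,J,I,P$ lie in an interval $[1/C,C]$ for $t\ge t_0-\bar A$. In particular, $\bar A\ge1$ can be chosen to depend only on $f$ and $R$.

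For $t\ge t_0$, \eqref{age} gives $s=\int_{t-A}^tJ$ and
\begin{equation}\label{I}
I(t)=\int_{t-A(t)}^tE(t-t')J(t')\,dt'.
\end{equation}
Since $\dot s=J-Q$, the map $t\mapsto t-A(t)$ is bi-Lipschitz. Differentiation gives, almost everywhere,
\begin{equation}\label{AI}
\dot A=1-\frac{Q(t)}{J(t-A)},\qquad \dot I=E(0)J(t)-E(A)Q(t)+\int_0^AE'(a)J(t-a)\,da.
\end{equation}
Define
\[
u=\log(I/I_e),\qquad \phi=-\log E(A),\qquad \psi=\phi+A-1,\qquad \Pi=\log(P/P_e).
\]
As $E$ is nonincreasing, $\phi\,(A-1)\ge0$ and $|\phi|\le|\psi|$. Let $M_0>0$ bound $|u|$ and $|\psi|$. Put $c_0=(1-e^{-M_0})/M_0\le1$, so that $1-e^{-M}\ge c_0M$ on $[0,M_0]$. By \eqref{sys} and \eqref{J},
\begin{equation}\label{JQ}
J=e^{\Pi-d_1-u},\qquad Q=e^{\Pi-d_2+\phi},\qquad w/w_e=(1-f)J+fQ.
\end{equation}
The feedback reads $w/w_e-1=-\kappa(e^\Pi-1)$. Therefore
\[
e^{-\Pi}-1=\frac{(1-f)(e^{-u-d_1}-1)+f(e^{\phi-d_2}-1)}{\kappa+1}.
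\]
All the exponents are bounded, so
\begin{equation}\label{Pi}
|\Pi|\le\frac{C_1}\kappa\big(|u|+|\phi|+\bar d\big).
\end{equation}
This also holds for $k=\infty$, where $\Pi=0$.

We shall verify \eqref{raz} for $\xi=(u,\psi/K)$ and $\tau=2\bar A$. The constants $K\ge1$ and $\sigma\in(0,1/6]$ are chosen below, in this order and independently of $\kappa$. We then set
\[
M_*=2\bar d/\sigma,\qquad \kappa_*=2C_1(K+2)/(f\sigma).
\]
Assume that $|\xi|\le M$ on $[t-2\bar A,t]$, with $M_*<M\le M_0$. Since $\kappa\ge f\kappa_*$, \eqref{Pi} gives $|\Pi|+\bar d\le\sigma M$. By \eqref{JQ}, on this interval,
\begin{equation}\label{bd}
|\log J+u|\le\sigma M,\qquad|\log J|\le(1+\sigma)M,\qquad|\log(E(A)Q)|\le\sigma M.
\end{equation}

{\it Step 2. The die age.}

By \eqref{I} and \eqref{bd}, $|\log(G(A)/G(1))|\le3M$ at time $t$. Since $G'\ge1/R$, we get $|A-1|\le C_2M$, with $C_2$ independent of $K$ and $\sigma$. Take $K=2C_2+8$.

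If $\pm\psi(t)\ge(1-\sigma)KM$, then $\pm\phi(t)\ge KM/2-C_2M=4M$. By \eqref{bd}, $\pm\log(Q(t)/J(t-A))\ge M$, and \eqref{AI} gives $\pm\dot A\le-c_0M$. Consequently
\[
\pm\dot\psi=\pm\Big(1+\frac{|E'(A)|}{E(A)}\Big)\dot A\le-c_0M.
\]
Here the slope of $E$ has the favorable sign, so no bound on it is needed.

{\it Step 3. The resistance.}

Rewrite the second equation of \eqref{AI} as
\[
\dot I=E(0)(J-1)-\big(E(A)Q-1\big)+\big(e^{-\phi}-1\big)+\int_0^AE'(a)\big(J(t-a)-1\big)\,da.
\]
We have $\int_0^A|E'|\le R$ and $|\phi|\le KM$. With \eqref{bd}, this gives $|\dot u|\le C_3M$ a.e.\ on $[t-\bar A,t]$, where $C_3$ is independent of $\sigma$. Put
\[
t_*=\min\Big\{1,\frac1{2C_3}\Big\},\qquad\sigma=\min\Big\{\frac{t_*c_0}3,\frac{c_0}{6R}\Big\}.
\]
Since $E$ is nonincreasing, $G(t_*)\ge t_*G(1)$.

\emph{Case $u(t)\ge(1-\sigma)M$.} Then $u\ge0$ on $[t-t_*,t]$, so $J\le e^{\sigma M}$ there. If $A(t)\le1$, then \eqref{I} and \eqref{bd} would give
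\[
e^{(1-\sigma)M}\le\frac I{I_e}\le e^{\sigma M}\big(t_*+(1-t_*)e^M\big)=e^{(1+\sigma)M}\big(1-t_*(1-e^{-M})\big)\le e^{(1+\sigma-t_*c_0)M}.
\]
This contradicts $2\sigma<t_*c_0$. Hence $A(t)>1$ and $E(A)\le1$. In \eqref{AI} we now use $E'\le0$ together with
\[
J(t)\le e^{-(1-2\sigma)M},\qquad J(t-a)\ge e^{-(1+\sigma)M},\qquad E(A)Q\ge e^{-\sigma M}.
\]
Since $e^{-M}(e^{3\sigma M}-1)\le3\sigma M$, we obtain
\begin{align*}
\dot I&\le e^{-(1+\sigma)M}\big[E(0)(e^{3\sigma M}-1)+E(A)\big]-e^{-\sigma M}\\
&\le e^{-\sigma M}\big[3\sigma RM-(1-e^{-M})\big]\le-\tfrac12c_0e^{-M_0}M.
\end{align*}

\emph{Case $u(t)\le-(1-\sigma)M$.} Now $J\ge e^{-\sigma M}$ on $[t-t_*,t]$. If $A(t)\ge1$, then \eqref{I}, \eqref{bd} and convexity would give
\[
e^{-(1-\sigma)M}\ge\frac I{I_e}\ge e^{-\sigma M}\big(t_*+(1-t_*)e^{-M}\big)\ge e^{-(1+\sigma-t_*)M}.
\]
This contradicts $2\sigma<t_*$. Hence $A(t)<1$ and $E(A)\ge1$. Using $J(t)\ge e^{(1-2\sigma)M}$, $J(t-a)\le e^{(1+\sigma)M}$ and $E(A)Q\le e^{\sigma M}$, we obtain
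\[
\dot I\ge e^{(1+\sigma)M}\big[E(A)-E(0)(1-e^{-3\sigma M})-e^{-M}\big]\ge(c_0-3\sigma R)M\ge\tfrac12c_0M.
\]
As $\dot u=\dot I/I$ and $I\le C$, condition \eqref{raz} holds for both components of $\xi$, with $\nu=\nu(f,R)$.

{\it Step 4. Conclusion.}

By \eqref{JQ} and \eqref{Pi}, $|J-1|\le C(|\xi|+\bar d)$. Through \eqref{age}, this controls $|y-a|$ for every particle, and in particular $|s-A|$. Since $T=\Theta(a)$, $b_e(y)=y$ and $|A-1|\le K|\xi|$,
\[
\tilde X(t)\le C\Big(\max_{[t-\bar A,t]}|\xi|+\bar d\Big),\qquad t\ge t_0+\bar A.
\]
Conversely, $|u|+|\phi|+|J-1|\le C(X+\bar d)$ wherever \eqref{abs} holds, with $\phi=-\log\eta_d$. Together with $s=\int_{t-A}^tJ$ and Lemma \ref{lem1}(ii), this gives $|\xi|\le C(X(0)+\bar d)$ on $[t_0,t_0+\tau]$. These last constants may depend on the plant. Lemmas \ref{lem2} and \ref{lem1}(ii) give \eqref{iss}. The rate is that of Lemma \ref{lem2}, which depends only on $f$ and $R$ when the time unit is $A_e$. \qed

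\section{Examples}\label{sec4}

The two computations of this section concern the linearized system only. In both, $g_p=0$ and $A_e=1$. We keep the notation $\rho=E/\int_0^1E$ and $\mu=-E'(1)/E(1)\ge0$.

\begin{itemize}
\item {\bf The exponential viscosity law.} Instability is not special to the law built in Theorem \ref{thm2}. Let $w=g_f=1$ and $T_{in}=0$, let $\eta=e^{-\mu T}$ on $[0,2]$, and take $L$ large. The computation leading to \eqref{chi} applies unchanged, and $\chi(\lambda,\mu)/\mu\to1-f+fe^{-\lambda}$ locally uniformly as $\mu\to\infty$. The limit vanishes at $\log r+i\pi$. By Hurwitz's theorem, for each $f>1/2$ and all large $\mu$ there is a growing mode, with period close to twice the residence time in the FFZ.

\item {\bf The size of the gain.} The constant $\kappa_*$ of our proof is conservative. Linearize \eqref{I}--\eqref{JQ} and the feedback, and put $\hat\rho=\int_0^1\rho(a)e^{-\lambda a}da$. A mode proportional to $e^{\lambda t}$ satisfies
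\[
\Pi=(1+\hat\rho)\tilde J+\rho(1)\tilde A,\qquad \tilde Q=\Pi+\mu\tilde A=e^{-\lambda}\tilde J-\lambda\tilde A,\qquad(1-f)\tilde J+f\tilde Q+\kappa\Pi=0.
\]
With $D=\int_0^1|\rho'(a)|(1-e^{-\lambda a})\,da$, a nontrivial mode requires
\[
(1+\kappa)\big(\lambda+\rho(1)\big)+(f+\kappa)D+\mu\big[1-f+fe^{-\lambda}+\kappa(1+\hat\rho)\big]=0.
\]
Let $\operatorname{Re}\lambda\ge0$, so that $\operatorname{Re}D\ge0$. The density $\rho$ is a mixture of uniform densities on intervals $[0,a]$, and $\sin x/x>-1/4$. Hence $\operatorname{Re}\hat\rho\ge-1/4$ by the maximum principle. The left side thus has positive real part whenever
\[
\max\{0,\tfrac43(2f-1)\}\le\kappa<\infty.
\]
Such a gain removes all modes with $\operatorname{Re}\lambda\ge0$, for every viscosity law satisfying (H1). At the filling ratio $f=0.6$ simulated in \cite{DSW}, $\kappa=4/15$ suffices.
\end{itemize}

\section{Conclusion}\label{sec5}

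For a heated melt that thins with temperature, under (H1)--(H3), one half is the largest filling ratio at which the bi-zone model is stable for every viscosity law and heat source. Above it the model can surge at constant inputs. If heating is confined to the FFZ and does not depend on the screw speed, proportional pressure feedback removes surging, and the only information needed on the melt is a pair of viscosity bounds.

Several questions remain open. We have not treated feedback with heating in the PFZ, or with a general sum of barrel heating and viscous dissipation. Remark \ref{rem2} shows that some restriction is needed there. Cooled or curing melts are outside our hypotheses, and we have not determined whether the periodic orbits are stable. It would also be useful to know whether the moderate gain of Section \ref{sec4} already gives global nonlinear stability.

\appendix

\noindent{\bf Physical parameters}\\
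\begin{tabular}{llll}
$L$ & barrel length & $\zeta$ & screw pitch\\
$B$ & pressure-flow coefficient & $K_d$ & die conductance\\
$\rho_o$ & melt density & $S_{eff}$, $V_{eff}=\zeta S_{eff}$ & effective section and volume
\end{tabular}

\medskip
\noindent{\bf Proof of Proposition \ref{prop1}.}
Let $s^0=L-l^0$, and let $\Phi_t$ be the flow of $g_f$, which preserves $\mathcal T$ for $t\ge0$. For $s^0/2\le s\le L$, formulas \eqref{sdot} and \eqref{J} express $(J,Q)$ as a Lipschitz function of $(I,\eta_d)$, uniformly in $t$, with values in some square $[1/C,C]^2$.

Given a measurable pair $(J,Q)$ on $[0,\tau]$ with values in this square, put $m=\int_0^tQ$ and $s=s^0+\int_0^t(J-Q)$. For small $\tau$ we have $m<s^0$ and $s^0/2<s<L$. The method of characteristics gives
\begin{align*}
\eta_d(t)&=\eta\big(\Phi_t(T^0(L-m(t)))\big),\\
I(t)&=\int_{l^0}^{L-m(t)}\eta\big(\Phi_t(T^0(x))\big)\,dx+\int_0^t\eta\big(\Phi_{t-t'}(T_p(L-s(t')))\big)J(t')\,dt'.
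\end{align*}
Both expressions are Lipschitz in $(J,Q)\in L^\infty(0,\tau)^2$ with constant $O(\tau)$. The resulting map on $(J,Q)$ is a contraction for small $\tau$, which gives local existence and uniqueness. The temperature is Lipschitz because $J\ge1/C$ and $T^0(l^0)=T_p(l^0)$.

Since $S\le Rs$, \eqref{sdot} gives $s\ge\min\{s^0,cr/(e^2R)\}$. So $J$ and $Q$ remain bounded above and below, and the Lipschitz constant of $T(t,\cdot)$ grows at most exponentially. The solution therefore continues unless $l\to0$.

Since $S\ge s/R$, we also have $s\le\max\{s^0,Rcr\,e^{2\bar d}\}$, which proves the first criterion. If $T^0$ is nondecreasing, then so is $T(t,\cdot)$, because $\Phi_t$ preserves order and $b$ increases with $y$. Then $S\ge s$, and $s\le\max\{s^0,cr\,e^{2\bar d}\}$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop2}.}
At an equilibrium, $J=Q=fw$ and $S=cr$.

In mode (O), take $w=1$. The condition is
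\[
\int_0^s\frac{E(y/f+h(L-s))}{E(s/f+h(L-s))}\,dy=cr.
\]
The integrand is at least $1$, and it is nondecreasing in $s$ because $0\le h'\le1<1/f$. So the left side increases strictly from $0$ and is at least $s$. There is a unique root, and $s_e\le cr<L$.

In mode (C), the condition gives $J=crE(A)/\int_0^AE$ and $P=cE(A)J$. Both decrease strictly from $\infty$ to $0$ as $A$ runs over $(0,\infty)$. Hence the equation $J/f+kP=w_*+kP_*$, or $P=P_*$ when $k=\infty$, has a unique root $A_e$. Again $s_e\le S_e=cr<L$. \qed

\end{document}
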